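\documentclass[10pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\overline{x}}
\newcommand{\z}{\overline{z}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[A Short Proof for Projected Solutions]{A Short Proof of a Theorem on Projected Solutions for Quasi Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Bianchi, Miglierina and Ramazannejad proved that alternating between an equilibrium problem and a metric projection leads to a projected solution of a quasi equilibrium problem in a normed space, provided the iterates are asymptotically regular. We give a short proof of their theorem. One elementary lemma yields both the solvability of the subproblems and the passage to the limit, and the projection is handled by a single inequality. The proof does not need the feasible set to be convex.
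\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real normed space and let $f:X\times X\to\R$ be a bifunction. For a nonempty set $K\subseteq X$, the \emph{equilibrium problem} $EP(f,K)$ asks for an element of
$$
\Sol(f,K)=\{z\in K:\ f(z,y)\ge 0\ \text{ for all } y\in K\}.
$$
Its existence theory goes back to Fan \cite{Fan} and to Brezis, Nirenberg and Stampacchia \cite{BNS}. In the \emph{quasi equilibrium problem} $QEP(f,\Phi)$ the constraint is a set-valued map $\Phi$ on a set $C\subseteq X$, and one looks for a fixed point of the map
$$
S(x)=\Sol(f,\Phi(x)),\qquad x\in C.
$$
If the values of $\Phi$ are allowed to leave $C$, there may be no such point for the trivial reason that they all miss $C$. A substitute was proposed by Aussel, Sultana and Vetrivel \cite{ASV} for quasi variational inequalities, and extended to bifunctions by Cotrina and Z\'u\~niga \cite{CZ}. With $P_C$ the metric projection onto $C$, a point $\x\in C$ is a \emph{projected solution} of $QEP(f,\Phi)$ if
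\begin{equation}\label{eq:proj}
\x\in P_C(\z)\quad\text{for some }\z\in S(\x).
\end{equation}

Bianchi, Miglierina and Ramazannejad \cite{BMR} approached \eqref{eq:proj} through the iteration $z_n\in S(x_n)$, $x_{n+1}\in P_C(z_n)$. Their main result \cite[Theorem 3.1]{BMR} assumes only weak compactness, and states that an asymptotically regular sequence of iterates has a projected solution among its weak limit points. Other procedures have since been studied in \cite{Ram,AJSV,OSV}, under different hypotheses. We know of no proof of the theorem other than the original one.

That proof has three parts. The subproblems are solved by the theorem of \cite{BNS}, whose condition on filters is checked by way of Brezis pseudomonotonicity and two results of \cite{BKP}. Next, two approximation arguments show that a subsequence of $\{z_n\}$ converges strongly to a solution $\z$ of the limit problem. Last, the limit $\x$ of the iterates is placed in $P_C(\z)$ by contradiction: it is strictly separated from $P_C(\z)$, and Deutsch's theorem \cite{Deu} on the upper semicontinuity and compact values of metric projections is invoked.

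In the proof given here, the first two parts are two applications of Lemma \ref{lem:limit}, and the third part is the one-line inequality \eqref{eq:second}. The theorems of \cite{BNS} and \cite{Deu}, pseudomonotonicity and the separation argument all drop out, and with the last of these goes the convexity of $C$. Beyond elementary properties of the weak topology, we use only the Eberlein--\v{S}mulian theorem and the finite dimensional KKM lemma, on which the original proof also rests.

The individual devices are known, and our contribution is the shorter route through them. Lemma \ref{lem:limit} is the observation behind \cite[Remark 3]{BKP}. The finite intersection argument of Proposition \ref{prop:exist} is a stripped-down form of the method of \cite{BNS}; that it can be run with sequences is noted in \cite[Section 4]{KS} and \cite[Remark 2.12]{BMR}. Estimate \eqref{eq:first} condenses the two estimates of \cite{BMR}, and has a counterpart for quasi variational inequalities in the work of Kanzow and Steck \cite[Proposition 2.7 and Lemma 4.3]{KS}. The use of the weak lower semicontinuity of the norm in \eqref{eq:second} is classical in best approximation.

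Section 2 fixes the terminology and deals with equilibrium problems on a fixed set. Section 3 contains the theorem and its proof, followed by comments on the assumptions.

\section{Preliminaries}

We write $\to^s$ for strong and $\to^w$ for weak convergence. A \emph{weak limit point} of a sequence is the weak limit of one of its subsequences. For a nonempty set $A\subseteq X$ we put $d(z,A)=\inf_{a\in A}\|z-a\|$.

\subsection{Set-valued maps and bifunctions}

The following notions are those used in \cite{BMR}.

\begin{definition}
A map $\Phi:C\rightrightarrows X$ with nonempty values is
\begin{enumerate}
\item \emph{sequentially weakly lower semicontinuous} at $x\in C$ if, whenever $x_n\to^w x$ in $C$ and $y\in\Phi(x)$, there are a subsequence $\{x_{n_k}\}$ and points $y_k\in\Phi(x_{n_k})$ with $y_k\to^s y$;
\item \emph{weakly closed} if its graph is weakly closed in $C\times X$.
\end{enumerate}
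\end{definition}

Property (1) applies to every subsequence of $\{x_n\}$, so it gives
\begin{equation}\label{eq:lsc}
d(y,\Phi(x_n))\to 0\qquad\text{whenever } x_n\to^w x \text{ in } C \text{ and } y\in\Phi(x).
\end{equation}

\begin{definition}
Let $D\subseteq X$.
\begin{enumerate}
\item The function $f(\cdot,y)$ is \emph{sequentially upper semicontinuous} on $D$ if $z_n\to^s z$ in $D$ implies $f(z,y)\ge\limsup_n f(z_n,y)$.
\item The bifunction $f$ is \emph{of type $S_+$} on $D$ if $z_n\to^w z$ in $D$ and $\liminf_n f(z_n,z)\ge0$ together imply $z_n\to^s z$.
\end{enumerate}
\end{definition}

\subsection{Weak compactness and metric projection}

Weakly compact sets are bounded, the norm is weakly lower semicontinuous, and $d(\cdot,C)$ is $1$-Lipschitz. By the second of these facts, the \emph{metric projection}
$$
P_C(z)=\{x\in C:\ \|z-x\|=d(z,C)\}
$$
is nonempty for every $z\in X$ when $C$ is nonempty and weakly compact. We use the Eberlein--\v{S}mulian theorem in the form that includes Day's lemma.

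\begin{theorem}[{see \cite[Section 2.8]{Meg}}]\label{th:ES}
Let $A$ be a relatively weakly compact subset of a normed space. Every sequence in $A$ has a weakly convergent subsequence, and every point of the weak closure of $A$ is the weak limit of a sequence in $A$.
\end{theorem}

\subsection{Equilibrium problems on a fixed set}

We recall the KKM lemma for a polytope. It follows from the version for a simplex by taking preimages under the map $\lambda\mapsto\sum_{y\in F}\lambda_y y$.

\begin{theorem}[\cite{KKM}]\label{th:KKM}
Let $F\subseteq X$ be finite and nonempty, and let $G(y)$, $y\in F$, be closed subsets of $\conv F$. If $\conv E\subseteq\bigcup_{y\in E}G(y)$ for every nonempty $E\subseteq F$, then $\bigcap_{y\in F}G(y)\neq\emptyset$.
\end{theorem}

In the next two statements, $f$ is of type $S_+$ on a set $D\subseteq X$, and $f(\cdot,y)$ is sequentially upper semicontinuous on $D$ for each $y\in D$.

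\begin{lemma}\label{lem:limit}
Let $z_n\to^w\z$ in $D$ and let $\z\in Y\subseteq D$. If
$$
\liminf_{n}f(z_n,y)\ge0\quad\text{for all } y\in Y,
$$
then $z_n\to^s\z$ and $\z\in\Sol(f,Y)$.
\end{lemma}

\begin{proof}
The choice $y=\z$ gives $z_n\to^s\z$, since $f$ is of type $S_+$. Hence $f(\z,y)\ge\limsup_n f(z_n,y)\ge0$ for all $y\in Y$.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $K\subseteq D$ be nonempty, convex and weakly compact. Suppose that, for each $z\in K$, we have $f(z,z)=0$ and the set $\{y\in K: f(z,y)<0\}$ is convex. Then $\Sol(f,K)\neq\emptyset$.
\end{proposition}

\begin{proof}
For a finite nonempty set $F\subseteq K$, let
$$
A_F=\{z\in K:\ f(z,y)\ge0\ \text{ for all } y\in F\}.
$$
The sets $G(y)=\{z\in\conv F: f(z,y)\ge0\}$, $y\in F$, are closed. They satisfy the hypothesis of Theorem \ref{th:KKM}, because a point $z\in\conv E$ with $f(z,y)<0$ for all $y\in E$ would have $f(z,z)<0$. Thus $A_F\neq\emptyset$.

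Since $A_F\cap A_{F'}=A_{F\cup F'}$ and $K$ is weakly compact, the weak closures of all the sets $A_F$ have a common point $\z\in K$. Let $y\in K$. By Theorem \ref{th:ES}, some sequence in $A_{\{\z,y\}}$ converges weakly to $\z$, and Lemma \ref{lem:limit} with $Y=\{\z,y\}$ gives $f(\z,y)\ge0$.
\end{proof}

\section{Projected solutions as limit points of the iterative procedure}

The procedure of \cite{BMR} is the following.

\bigskip
\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\\
\hline
(1) Take any $x_0\in C$.\\
(2) Given $x_n$, take $z_n\in S(x_n)$ and then $x_{n+1}\in P_C(z_n)$.\\
(3) Repeat step (2) until $x_{n+1}=x_n$.\\
\hline
\end{tabular}
\end{center}
\bigskip

If the procedure stops, its last iterate is a projected solution, and we extend $\{x_n\}$ and $\{z_n\}$ by repeating their last terms. The sequence $\{x_n\}$ is \emph{asymptotically regular} if $\|x_{n+1}-x_n\|\to0$.

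The assumptions below are those of \cite[Theorem 3.1]{BMR}, with the same labels, except that $C$ need not be convex.

\begin{theorem}\label{th:main}
Let $C$ be a nonempty weakly compact subset of a normed space $X$, let $\Phi:C\rightrightarrows X$, and put $D=\Phi(C)$. Assume that
\begin{enumerate}[(i)]
\item the values of $\Phi$ are nonempty and convex;
\item $D$ is relatively weakly compact;
\item $\Phi$ is sequentially weakly lower semicontinuous at each point of $C$;
\item $\Phi$ is weakly closed.
\end{enumerate}
Assume also that $f:X\times X\to\R$ satisfies
\begin{enumerate}[(a)]
\item $f(z,z)=0$ for all $z\in D$;
\item $\{y\in D: f(z,y)<0\}$ is convex for all $z\in D$;
\item $f(\cdot,y)$ is sequentially upper semicontinuous on $D$ for all $y\in D$;
\item $f$ is of type $S_+$ on $D$;
\item $|f(z,y)-f(z,u)|\le h(z)\|y-u\|$ for all $z,y,u\in D$, with $h:X\to\R_+$ bounded on bounded sets.
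\end{enumerate}
Then every step of Algorithm 1 can be carried out. If the resulting sequence $\{x_n\}$ is asymptotically regular, then it has weak limit points, and each of them is a projected solution of $QEP(f,\Phi)$.
\end{theorem}

\begin{proof}
Each $\Phi(x)$ is weakly compact by (ii) and (iv), so $S(x)\neq\emptyset$ by (i), (a)--(d) and Proposition \ref{prop:exist}. As $P_C$ has nonempty values too, the algorithm is well defined.

By Theorem \ref{th:ES}, $\{x_n\}$ has weak limit points. Let $\x\in C$ be any of them. By (ii) and the same theorem, there is an infinite set $N$ of indices along which $x_n\to^w\x$ and $z_n\to^w\z$ for some $\z$. All limits below are taken along $N$. By (iv), $\z\in\Phi(\x)$.

Since $D$ is bounded, $M=\sup_D h$ is finite. Let $y\in\Phi(\x)$. For each $u\in\Phi(x_n)$ we have $f(z_n,u)\ge0$, and so $f(z_n,y)\ge-M\|y-u\|$ by (e). Therefore, by \eqref{eq:lsc},
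\begin{equation}\label{eq:first}
f(z_n,y)\ge -M\,d(y,\Phi(x_n))\to0.
\end{equation}
Lemma \ref{lem:limit} with $Y=\Phi(\x)$ gives $z_n\to^s\z$ and $\z\in S(\x)$.

By asymptotic regularity, $z_n-x_{n+1}\to^w\z-\x$. Hence
\begin{equation}\label{eq:second}
\|\z-\x\|\le\liminf_{n}\|z_n-x_{n+1}\|=\lim_{n}d(z_n,C)=d(\z,C),
\end{equation}
that is, $\x\in P_C(\z)$.
\end{proof}

\begin{remark}
The same proof allows three further relaxations.
\begin{enumerate}
\item Assumption (b) is used only through the convexity of $\{y\in\Phi(x): f(z,y)<0\}$ for $x\in C$ and $z\in\Phi(x)$. This holds whenever $f(z,\cdot)$ is quasiconvex, whatever the shape of $D$.
\item Asymptotic regularity is used only through $x_{n+1}-x_n\to^w0$ along $N$ (compare \cite[Remark 3.3]{BMR}). In particular, $\liminf_n\|x_{n+1}-x_n\|=0$ is enough for at least one weak limit point to be a projected solution.
\item The steps may be inexact. Let $\varepsilon_n\to0$, and suppose only that $z_n\in\Phi(x_n)$ and $x_{n+1}\in C$ satisfy
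$$
\inf_{u\in\Phi(x_n)}f(z_n,u)\ge-\varepsilon_n,\qquad \|z_n-x_{n+1}\|\le d(z_n,C)+\varepsilon_n.
$$
Then \eqref{eq:first} acquires the vanishing term $-\varepsilon_n$, and \eqref{eq:second} is unchanged.
\end{enumerate}
\end{remark}

The last equality in \eqref{eq:second} relies on the strong convergence of $\{z_n\}$, which comes from (d). The next example shows that this step cannot be bypassed, even when $f$ is weakly continuous.

\begin{example}
Let $X=\ell_2$ with canonical basis $\{e_k\}_{k\ge1}$, let $C$ be the closed unit ball, let $f\equiv0$, and let
$$
\Phi(x)=K=\{z\in X:\ \langle z,e_1\rangle=1,\ \|z\|\le2\}\qquad\text{for all } x\in C.
$$
All the assumptions of Theorem \ref{th:main} hold except (d). Here $S(x)=K$, and $P_C(z)=\{z/\|z\|\}$ for $z\in K$, so every projected solution has norm one. The unit vectors
$$
u_n=\frac{e_2+\dots+e_{n+2}}{\sqrt{n+1}},\qquad n\ge0,
$$
converge weakly to $0$, and $\|u_{n+1}-u_n\|\to0$ because $\langle u_n,u_{n+1}\rangle=\sqrt{(n+1)/(n+2)}$. Starting from $x_0=0$, Algorithm 1 may take $z_n=e_1+\sqrt3\,u_n$ and $x_{n+1}=z_n/2$. The sequence $\{x_n\}$ is then asymptotically regular, but its weak limit $e_1/2$ is not a projected solution.
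\end{example}

\section{Conclusions}

Once the subproblems are known to be solvable, the theorem of Bianchi, Miglierina and Ramazannejad reduces to the two inequalities \eqref{eq:first} and \eqref{eq:second}, and solvability follows from the KKM lemma by the same limit argument. No continuity theory of metric projections is required, which is why nonconvex feasible sets and inexact steps cause no extra work. Asymptotic regularity remains an assumption, and \cite[Example 3.8]{BMR} shows that it cannot simply be omitted.

\end{document}
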